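# A Short Proof of Consistency for Bayesian Optimization with Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge-gradient methods look only one step ahead, yet they find a global optimum in the limit. However, the standard proofs of this fact for correlated Gaussian priors are indirect: they construct the posterior reached after infinitely many observations and then study the acquisition function there. In this paper we give a direct proof of the consistency theorem of Wu, Poloczek, Wilson and Frazier for the derivative-enabled knowledge gradient (d-KG). A three-way threshold rule shows that the acquisition value controls the posterior variance of every difference $f(a)-f(b)$. Taking expectations in this inequality and applying scalar martingale convergence gives almost sure consistency. The proof covers batches, singular kernels, noisy and exact observations, and full, partial or directional derivatives. A few more lines extend it to compact domains and inexact maximization.

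## 1 Introduction

Bayesian optimization models an expensive objective $f$ as a Gaussian process (GP) and uses the posterior to choose evaluations. The knowledge gradient [6] chooses those that most improve, in expectation, the solution one would report immediately afterwards. Wu et al. [13] extends this rule to batches of function values and derivatives. Its Theorem 1 states that the resulting algorithm, d-KG, is asymptotically consistent on a finite domain: the objective value at the recommended point converges almost surely to $\min f$.

The expected one-step gains must tend to zero, because the total available improvement is finite. The difficulty is to show that small gains leave little to learn. We do this by exhibiting a way to profit from uncertainty. Suppose that $f(a)-f(b)$ is uncertain. Then an evaluation at one of the two points, say $a$, is informative about this difference. Recommend $b$ if the result is unusually high, recommend $a$ if it is unusually low, and otherwise keep the current recommendation. The gain of this rule is a two-line calculation, and d-KG gains at least as much.

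In this paper we use that comparison to obtain (1) a short proof of the consistency theorem; (2) an explicit regret bound; and (3) consistency on compact domains with an inexactly maximized acquisition function.

Sect. 2 compares the argument with earlier proofs. Sect. 3 defines the algorithm and states the results, and Sect. 4 gives an example in which d-KG never evaluates one of the points. The proofs are in the supplementary material, where Sects. A and B contain the entire proof of the consistency theorem.

## 2 Related Work

Frazier et al. [6, Theorem 4] proves convergence of the knowledge gradient for finitely many correlated alternatives. It shows that the posterior mean and covariance converge, and examines the value of a further measurement in the limiting state. Balandat et al. [1] adapts this argument to a Monte Carlo acquisition function. Wu et al. [13] also builds on it, using four lemmas on value functions and repeated measurement, and then argues that every point is evaluated infinitely often in the noisy case. That last claim can fail for a singular prior (Sect. 4). We use none of these results.

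Bect et al. [2, Sect. 4.3] is the closest work, and gives the most economical earlier route that we know. It treats scalar observations on compact domains and does not need every point to be sampled. It shows that the gains vanish, passes to a limiting Gaussian posterior, and deduces from zero gain that no uncertainty remains about differences of $f$. Related arguments appear in [3, 4, 10]. Stange and Ginsbourger [9] extends the general framework to vector observations, where the discontinuity of the matrix pseudo-inverse requires extra care.

Two of our ideas come from this literature, particularly [2]: the gains telescope, and it is enough to learn differences of $f$. Our contribution is Proposition 1, a finite-time version of the zero-gain step, and its proof by a threshold rule. Its bound is linear in the gain and in the gaps between posterior means, so it can simply be averaged. The rest of the earlier argument is then unnecessary. We need (i) no limiting covariance or limiting Gaussian measure; (ii) no continuity of the acquisition function or the posterior update; (iii) no uniform integrability argument; and (iv) no information about which points are sampled. We know of no earlier proof for general correlated priors that avoids the limiting posterior.

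Bounding regret by a one-step gain and then summing is a familiar pattern, used for example by Russo and Van Roy [8]. For the knowledge gradient, Wang and Powell [11] gives finite-time bounds under submodularity assumptions, and Li and Gao [7] gives them for independent alternatives. We make neither assumption.

## 3 Knowledge Gradient with Derivatives

Sects. 3.1 and 3.2 recall the model and algorithm of [13]. Sect. 3.3 states our results.

### 3.1 Derivative Information

The domain $\mathbb A\subset\mathbb R^d$ is finite, except in Theorem 2. The objective and its gradient are jointly Gaussian with a known law, and $f$ has mean $\mu$ and kernel $K$. The kernel may be singular.

An *action* $u$ consists of a batch $z^{(1:q)}$ of points of $\mathbb A$, together with a direction $\theta$ if only a directional derivative is retained. It returns the function values at the batch and the available derivatives there. Each evaluation carries fresh, independent, centered Gaussian noise of known variance. We write $\sigma_1^2(x)\in[0,\infty)$ for the noise variance of the function value at $x$. Every point of $\mathbb A$ belongs to some batch.

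Let $\mathcal F_n$ be the information after $n$ iterations, including any independent random seed used to break ties. A subscript $n$ on $\mathbb E$, $\operatorname{Var}$ or $\operatorname{Cov}$ denotes conditioning on $\mathcal F_n$. Let $Y_n(u)$ be the vector that action $u$ would return in the next iteration.

The posterior is Gaussian, and $\operatorname{Var}_n f(x)\le K(x,x)$. This follows by induction. Given $\mathcal F_n$, the next action is fixed and its outcome is jointly Gaussian with $(f,\nabla f)$. Conditioning on that outcome preserves Gaussianity and increases no variance.

### 3.2 The d-KG Acquisition Function

Define the posterior mean, its minimum, and the recommended point by
$$
\mu_n(x)=\mathbb E_n f(x),\qquad m_n=\min_{x\in\mathbb A}\mu_n(x),\qquad x_n\in\operatorname*{argmin}_{x\in\mathbb A}\mu_n(x).
$$
The d-KG algorithm takes an action $u_n$ that maximizes
$$
\text{d-KG}_n(u)=m_n-\mathbb E_n\Big[\min_{x\in\mathbb A}\mathbb E_n\big[f(x)\mid Y_n(u)\big]\Big].
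$$
Ties in $x_n$ and $u_n$ may be broken in any $\mathcal F_n$-measurable way. The gain of the chosen action is
$$
G_n=\text{d-KG}_n(u_n)=m_n-\mathbb E_n m_{n+1}. \tag{3.1}
$$

Suppose a point $\xi\in\mathbb A$ is selected using $\mathcal F_n$ and $Y_n(u)$. Its updated posterior mean is at least the minimum of the updated posterior mean. Since $m_n=\mathbb E_n f(x_n)$, this gives
$$
G_n\ \ge\ \text{d-KG}_n(u)\ \ge\ \mathbb E_n\big[f(x_n)-f(\xi)\big]. \tag{3.2}
$$
The choice $\xi=x_n$ shows that $\text{d-KG}_n(u)\ge0$ for every $u$.

### 3.3 Theoretical Analysis

We first state the inequality from which the other results follow. Let $p_t>0$ be the probability that a standard normal variable exceeds $t$.

**Proposition 1.** *Let $a,b\in\mathbb A$, and let $s>0$ satisfy $s^2\ge K(x,x)+\sigma_1^2(x)$ for $x\in\{a,b\}$. For every $n\ge 0$ and $t>0$, almost surely,*
$$
\operatorname{Var}_n\big(f(a)-f(b)\big)\ \le\ \frac{2s}{t}\left(\mu_n(a)+\mu_n(b)-2m_n+\frac{G_n}{p_t}\right). \tag{3.3}
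$$

Averaging (3.3) leads to Theorem 1 of [13].

**Theorem 1.** *Let $\mathbb A$ be finite and let $f$ be drawn from the known GP prior. The recommendations of d-KG satisfy*
$$
\lim_{n\to\infty}f(x_n)=\min_{x\in\mathbb A}f(x)\qquad\text{almost surely.}
$$

The remaining two results are by-products and are not needed for Theorem 1. The first is a finite-time bound.

**Corollary 1.** *In the setting of Theorem 1, let $R=\mathbb E[\max f-\min f]$, and let $s>0$ satisfy $s^2\ge K(x,x)+\sigma_1^2(x)$ on $\mathbb A$. For $N\ge3$, define $t_N>0$ by $p_{t_N}=1/N$, so that $t_N\sim\sqrt{2\log N}$. Then*
$$
\mathbb E\big[(f(x_N)-\min f)^2\big]\le \frac{3|\mathbb A|^2sR}{t_N}.
$$

The second removes the finiteness assumption. As in [2], it permits approximate maximization, so the acquisition function need not attain its supremum.

**Theorem 2.** *Let $\mathbb A$ be compact and let $f$ have continuous sample paths. Suppose the actions $u_n$ are $\mathcal F_n$-measurable and satisfy*
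$$
\text{d-KG}_n(u_n)\ge\sup_u\text{d-KG}_n(u)-\varepsilon_n
$$
*for constants $\varepsilon_n\to0$. Then $f(x_n)\to\min f$ almost surely.*

## 4 An Example

The following example shows that Theorem 1 cannot be proved in general by showing that every point is evaluated.

Take $\mathbb A=\{1,2\}$, $q=1$, and $f(x)=\beta x$ with $\beta$ standard normal. Observe both the value and the derivative with unit noise variance. If the current posterior of $\beta$ is $\mathcal N(h,v)$, an evaluation at $z$ adds $z^2+1$ to its precision. The next posterior mean is therefore $h+\tau_zW$, where $W$ is standard normal and
$$
\tau_z^2=v-(v^{-1}+z^2+1)^{-1}.
$$
Since $\min(h,2h)=(3h-|h|)/2$,
$$
\text{d-KG}_n(z)=\tfrac12\big(\mathbb E|h+\tau_zW|-|h|\big).
$$
The derivative of this expression in $\tau_z$ is the standard normal density at $h/\tau_z$, which is positive. As $\tau_2>\tau_1>0$, d-KG strictly prefers $z=2$ at every iteration. It never evaluates the point $1$, although it does learn which point is better.

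## 5 Discussion

The consistency of d-KG follows from its doing at least as well as a threshold rule based on one function value. Derivatives and the other points of the batch need no separate treatment, because that rule is free to ignore them. The same proof therefore applies to the sequential and batch knowledge gradient without derivatives.

For the same reason, the argument does not measure the benefit of gradients. The rate in Corollary 1 is slow, and we do not claim that it is sharp. Comparison rules that use derivative observations might give bounds that reflect this benefit.

---

# Supplementary Material

Besides Gaussian conditioning, Sects. A and B use one outside result: a real-valued martingale that is bounded in $L^1$ converges almost surely [12, Chapter 11].

## A Proof of Proposition 1

Condition on $\mathcal F_n$ throughout, and put $v=\operatorname{Var}_n(f(a)-f(b))$. The right side of (3.3) is nonnegative, so we may assume $v>0$. We have
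$$
v=\operatorname{Cov}_n\big(f(a)-f(b),f(a)\big)+\operatorname{Cov}_n\big(f(b)-f(a),f(b)\big).
$$
Since (3.3) is symmetric in $a$ and $b$, we may assume that the first term is at least $v/2$.

Take any action whose batch contains $a$, and let $y$ be the function value it returns there. The posterior standard deviation $\tau$ of $y$ satisfies $0<\tau\le s$, and $Z=(y-\mu_n(a))/\tau$ is standard normal. Gaussian conditioning gives
$$
\mathbb E_n[f(x)\mid Z]=\mu_n(x)+c(x)Z,\qquad c(x)=\operatorname{Cov}_n\big(f(x),f(a)\big)/\tau .
$$
In particular, $c(a)-c(b)\ge v/(2s)$.

Apply (3.2) to the rule
$$
\xi=\begin{cases}b&\text{if } Z>t,\\ a&\text{if } Z<-t,\\ x_n&\text{otherwise.}\end{cases}
$$
Write $r=\mathbb E_n[Z\mathbf 1_{Z>t}]=-\mathbb E_n[Z\mathbf 1_{Z<-t}]$, and note that $r\ge tp_t$. The terms containing $c(x_n)$ cancel between the two tails:
$$
\begin{aligned}
G_n&\ge \mathbb E_n\big[(f(x_n)-f(b))\mathbf 1_{Z>t}\big]+\mathbb E_n\big[(f(x_n)-f(a))\mathbf 1_{Z<-t}\big]\\
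&=p_t\big(m_n-\mu_n(b)\big)+r\big(c(x_n)-c(b)\big)+p_t\big(m_n-\mu_n(a)\big)-r\big(c(x_n)-c(a)\big)\\
&\ge p_t\Big(\frac{tv}{2s}-\mu_n(a)-\mu_n(b)+2m_n\Big).
\end{aligned}
$$
Rearranging gives (3.3). $\square$

## B Proof of Theorem 1

By (3.1), $\mathbb Em_n-\mathbb Em_{n+1}=\mathbb EG_n\ge0$. Also $\mathbb Em_n=\mathbb Ef(x_n)\ge\mathbb E\min f>-\infty$. Thus $\mathbb Em_n$ converges, and $\mathbb EG_n\to0$.

Let $e_n=f-\mu_n$ and fix $a,b\in\mathbb A$. Taking expectations in (3.3) gives
$$
\mathbb E\big[(e_n(a)-e_n(b))^2\big]\le\frac{2s}{t}\left(\mu(a)+\mu(b)-2\,\mathbb E\min f+\frac{\mathbb EG_n}{p_t}\right). \tag{B.1}
$$
Let $n\to\infty$ and then $t\to\infty$. This shows that the martingale $\mu_n(a)-\mu_n(b)$ converges in $L^2$ to $f(a)-f(b)$. By martingale convergence it also converges almost surely, necessarily to the same limit. Hence
$$
e_n(a)-e_n(b)\to0\qquad\text{almost surely.} \tag{B.2}
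$$

Since $x_n$ minimizes $\mu_n$, we have $f(x_n)-f(b)\le e_n(x_n)-e_n(b)$ for every $b$. Therefore
$$
0\le f(x_n)-\min f\le\max_{a,b\in\mathbb A}\big(e_n(a)-e_n(b)\big). \tag{B.3}
$$
There are finitely many pairs, so the right side tends to zero almost surely by (B.2). $\square$

## C Proof of Corollary 1 and Theorem 2

*Proof of Corollary 1.* The left side of (B.1) is nonincreasing in $n$, because conditional expectation is an orthogonal projection in $L^2$. Moreover,
$$
\mu(a)+\mu(b)-2\,\mathbb E\min f\le2R,\qquad \sum_{n<N}\mathbb EG_n=\mathbb Em_0-\mathbb Em_N\le R.
$$
Averaging (B.1) over $n=0,\dots,N-1$ with $t=t_N$ gives $\mathbb E[(e_N(a)-e_N(b))^2]\le6sR/t_N$. Now square (B.3) and bound the maximum by the sum over the $\binom{|\mathbb A|}{2}$ unordered pairs. $\square$

*Proof of Theorem 2.* We use the following consequence of Fernique's theorem [5]: a GP with continuous paths on a compact metric space satisfies $\mathbb E\max f^2<\infty$. Thus $\min f$ is integrable and, by dominated convergence, $x\mapsto f(x)$ is continuous in $L^2$. For fixed data, $\mu_n(x)$ is $\mu(x)$ plus a finite linear combination of prior covariances of $f(x)$ with the observed quantities. So $\mu_n$ is continuous and attains its minimum.

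Inequality (3.2) now holds with $G_n+\varepsilon_n$ in place of $G_n$. The same replacement is therefore valid in (3.3) and (B.1). Since $\varepsilon_n\to0$, we again obtain (B.2) for each fixed pair. Inequality (B.3) is unchanged.

Fix $\delta>0$ and a finite set $B\subset\mathbb A$ such that every point of $\mathbb A$ is within distance $\delta$ of $B$. Put
$$
w_\delta=\max_{\|x-x'\|\le\delta}|f(x)-f(x')|.
$$
Almost surely, $|\mu_n(x)-\mu_n(x')|\le\mathbb E_nw_\delta$ for a countable dense set of pairs with $\|x-x'\|\le\delta$, and hence for all such pairs by continuity. Moving $a$ and $b$ in (B.3) to nearest points of $B$ gives
$$
f(x_n)-\min f\le\max_{a,b\in B}\big(e_n(a)-e_n(b)\big)+2w_\delta+2\,\mathbb E_nw_\delta .
$$
The first term tends to zero almost surely by (B.2). The nonnegative martingale $\mathbb E_nw_\delta$ converges almost surely, and by Fatou's lemma its limit has mean at most $\mathbb Ew_\delta$. Consequently,
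$$
\mathbb E\Big[\limsup_{n\to\infty}\big(f(x_n)-\min f\big)\Big]\le4\,\mathbb Ew_\delta .
$$
As $\delta\to0$, the right side tends to zero by uniform continuity of $f$ and dominated convergence. The limit superior is nonnegative, so it vanishes almost surely. $\square$
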